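\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Trichotomy for Robust Regression from Merged Gaussian Datasets:\\ The Sample Size Scales as $1$, $\kappa$, or $\kappa^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datasets that measure different, overlapping sets of variables are often merged to train one predictor. Their marginals need not determine the joint distribution, so the best possible guarantee is the minimax risk over all joint distributions with these marginals. We determine how the number of samples needed to reach this guarantee grows with the condition number $\kappa$ of the covariates. For centered Gaussian data, squared loss, any fixed pattern of overlaps, and any fixed small accuracy, the number is $\Theta(1)$, $\Theta(\kappa)$, or $\Theta(\kappa^2)$. No other order occurs, and a combinatorial test on the lists of variables decides among the three. The lower bounds hold for all learners, including those that output nonlinear predictors. One semidefinite program, a variant of the RIFLE estimator with relative confidence sets, attains the optimal order for every pattern without knowing $\kappa$. The three-dataset example that motivated RIFLE has order $\kappa$. The main step is a structure theorem that characterizes when the linear relations forced by the overlaps can be assembled from relations inside single datasets.
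\end{abstract}

\section{Introduction}
Medical and social studies rarely measure the same variables, and some do not record the outcome at all. Pooling them produces a table with large missing blocks. \citet{rifle} open their paper with an instance of this problem. A target $y$ is to be predicted from $x_1,\dots,x_{100}$, and three datasets record
\begin{equation}\label{eq:example}
(x_1,\dots,x_{40},y),\qquad (x_{30},\dots,x_{80}),\qquad (x_{70},\dots,x_{100},y).
\end{equation}
They ask how a predictor should be learned from such data.

Deleting incomplete rows leaves nothing. Imputation requires a choice of the correlations that were never observed. The robust approach of \citet{rifle}, called RIFLE, avoids this choice: it places confidence intervals around low-order moments and minimizes the worst loss that the intervals allow. Its statistical guarantees concern entries that are missing completely at random, with every pair of variables observed. They do not cover \eqref{eq:example}, and they do not say how many samples are necessary. Appendix~\ref{app:review} reviews other work on incomplete data and on matrix completion.

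Collinearity is where merged data differ most sharply from complete data. With complete Gaussian samples, the prediction error of least squares does not depend on the condition number $\kappa$ of the covariates. An estimate assembled from pairwise moments, in contrast, comes with a sample bound proportional to $\kappa^2$; see, for example, \citet{bdgw}. One would like to know when this cost is caused by the estimator and when it is caused by the way the datasets overlap.

We answer this question for every pattern of overlaps. Besides the two behaviors above there is exactly one more, of order $\kappa$, and \eqref{eq:example} exhibits it. The three cases correspond to where an approximate linear relation among the covariates can be seen: inside labeled datasets, only with the help of unlabeled ones, or only by comparing moments across datasets.

\medskip\noindent\textbf{Contributions:} The statistical results concern centered Gaussian data and squared loss.
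\begin{enumerate}
\item We assign to each collection of datasets an exponent $\gamma\in\{0,1,2\}$ that depends only on which variables each dataset records. For a fixed collection and a fixed excess risk $\epsilon\le 1/12$, with $\E y^2\le1$, the optimal sample size is of order $\kappa^\gamma$ (Theorem~\ref{thm:main}).
\item We show that a single convex estimator attains this order for all collections (Theorem~\ref{thm:upper}). It replaces the entrywise intervals of RIFLE with one matrix interval per dataset.
\item We prove a structure theorem for sparse positive semidefinite (PSD) matrices (Theorem~\ref{thm:structure}). Either three elementary rules remove all covariates, or there is a linear relation from which a $\kappa^2$ lower bound can be built. This is what excludes exponents between $1$ and $2$.
\end{enumerate}

\section{Robust Inference from Overlapping Marginals}\label{sec:model}
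Let $V=\{y,1,\dots,d\}$ index the vector $z=(y,x)\sim N(0,\Sigma)$. A \emph{design} $\cS$ is a list of sets $S_1,\dots,S_m$ with union $V$, and $s=\max_j|S_j|$. Dataset $j$ consists of $n$ independent copies of $z_{S_j}$, and the datasets are independent. It is \emph{labeled} if $y\in S_j$. We write $\Sigma_S$ for a principal submatrix and $\Sigma_x$ for the covariate block. The class $\cG_\kappa$ consists of all $\Sigma\succeq0$ with
\[
\Sigma_{yy}\le 1,\qquad \Sigma_x\succ0,\qquad \lambda_{\max}(\Sigma_x)\le\kappa\,\lambda_{\min}(\Sigma_x).
\]

Unlimited data would identify only the set $\cC(\Sigma)=\{C\succeq 0: C_{S_j}=\Sigma_{S_j}\text{ for all }j\}$. With $v_\theta=(1,-\theta)$, the worst-case risk of the predictor $\theta^Tx$ and its optimal value are
\[
W(\theta;\Sigma)=\max_{C\in\cC(\Sigma)}v_\theta^TCv_\theta,\qquad R^*(\Sigma)=\min_\theta W(\theta;\Sigma).
\]
If every pair of variables occurs in some dataset, $R^*$ is the usual least-squares risk.

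Two variables are \emph{adjacent} if some dataset contains both. A symmetric matrix is \emph{sparse} if it vanishes at all pairs of distinct nonadjacent variables. A \emph{certificate} is a sparse matrix $\Omega\succeq0$ indexed by $V$ with $\Omega_{yy}=1$. The next lemma collects two consequences of convex duality.

\begin{lemma}\label{lem:dual}
Let $\Sigma\in\cG_\kappa$.

\textbf{(a)} $R^*(\Sigma)$ is the minimax risk over all measurable predictors and all joint laws whose marginals are $N(0,\Sigma_{S_j})$.

\textbf{(b)} $R^*(\Sigma)$ is the minimum of $\ip{\Omega}{\Sigma}$ over certificates. A minimizer satisfies $\ip{\Omega_x}{\Sigma_x}\le4$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

The \emph{sample complexity} $n(\cS,\kappa,\epsilon)$ is the least $n\ge1$ for which some learner has the following property. For every $\Sigma\in\cG_\kappa$, with probability at least $2/3$, it returns a measurable $h:\R^d\to\R$ with
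\[
\E_\Sigma\,(y-h(x))^2\le R^*(\Sigma)+\epsilon .
\]
The learner may be randomized, may know $\kappa$, and has unlimited computation.

\section{Robust Linear Regression on Merged Datasets}

\subsection{The Exponent of a Design}
A \emph{hole} is an induced cycle of length at least four. The empty set counts as a clique. For a set $D$ of vertices, $\partial D$ is the set of vertices outside $D$ with a neighbor in $D$, and $N[u]=\{u\}\cup\partial\{u\}$.

A \emph{configuration} consists of a finite set $X$, a set $T\subseteq X$ of \emph{terminals}, and a family of subsets of $X$ called \emph{faces}. The family contains all singletons and is closed under taking subsets. Two vertices are adjacent if they form a face. Thus a face is a clique, but a clique need not be a face. The configuration of a design has $X=\{1,\dots,d\}$. Its faces are the subsets of the sets $S_j\setminus\{y\}$, and its terminals are the covariates that occur in a labeled dataset.

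We simplify configurations by three rules. Deleting vertices means restricting the faces and terminals to the remaining ones.
\begin{itemize}
\item[\textbf{(R1)}] If a nonempty connected set $D$ contains no terminal and $\partial D$ is a clique, delete $D$.
\item[\textbf{(R2)}] If $u$ is a terminal and $N[u]$ is a face, \emph{absorb} $u$: make its neighbors terminals and delete it.
\item[\textbf{(R3)}] Let $u,w$ be distinct and nonadjacent, and let $Q$ be a clique of common neighbors of $u$ and $w$. If $A$ and $B$ are distinct terminal-free components of $X\setminus(Q\cup\{u,w\})$, replace the configuration by the two configurations on $X\setminus A$ and $X\setminus B$.
\end{itemize}
A configuration is \emph{peelable} if it is empty, or if some application of a rule produces only peelable configurations. We will see that the order of the applications does not matter.

The \emph{exponent} $\gamma(\cS)$ is $0$ if the following three conditions hold in the graph on $V$:
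\begin{itemize}
\item[\textbf{(Z1)}] $y$ lies on no hole;
\item[\textbf{(Z2)}] the neighbors of $y$ contain no hole;
\item[\textbf{(Z3)}] every clique containing $y$ lies in a single dataset.
\end{itemize}
Otherwise, $\gamma(\cS)=1$ if the configuration of $\cS$ is peelable, and $\gamma(\cS)=2$ if it is not.

\subsection{RIFLE with Relative Confidence Sets}
Algorithm~\ref{alg} keeps the min-max form of RIFLE. It measures the error of each sample covariance in the PSD order, as \citet{dy} do for complete data.

\begin{algorithm}[ht]
\caption{RIFLE with Relative Confidence Sets}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: the datasets and a radius $\delta\in(0,1/3]$.
\State Compute the sample second-moment matrix $\hat\Sigma_j$ of each dataset.
\State Set $\hat\cC=\{C\succeq0:\ (1+\delta)^{-1}\hat\Sigma_j\preceq C_{S_j}\preceq(1-\delta)^{-1}\hat\Sigma_j\text{ for all }j\}$.
\State \textbf{Return} a minimizer $\hat\theta$ of $\max_{C\in\hat\cC}v_\theta^TCv_\theta$, or $0$ if there is none.
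\end{algorithmic}
\end{algorithm}

Dualizing the inner maximum turns the last step into one semidefinite program of polynomial size. Its variables are $\theta$ and matrices $A_j,B_j\succeq0$ supported on $S_j$:
\[
\min\ \sum_j\Big(\frac{\ip{A_j}{\hat\Sigma_j}}{1-\delta}-\frac{\ip{B_j}{\hat\Sigma_j}}{1+\delta}\Big)
\quad\text{s.t.}\quad
\begin{pmatrix}1&v_\theta^T\\ v_\theta&\sum_j(A_j-B_j)\end{pmatrix}\succeq0 .
\]
Neither $\kappa$ nor $\gamma(\cS)$ is an input.

\subsection{Performance Guarantees}
\begin{theorem}\label{thm:upper}
Let $\Sigma\in\cG_\kappa$ and $\alpha\in(0,1)$. Suppose that $\delta=3\big(\sqrt s+\sqrt{2\log(2m/\alpha)}\big)/\sqrt n$ is at most $1/3$. With probability at least $1-\alpha$, Algorithm~\ref{alg} satisfies
\[
W(\hat\theta;\Sigma)\le R^*(\Sigma)+30\,\delta\,(d\kappa)^{\gamma(\cS)/2}.
\]
\end{theorem}

Our main result is that no learner improves the power of $\kappa$ on any design.

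\begin{theorem}[Trichotomy]\label{thm:main}
There is an absolute constant $C_1$, and for every design $\cS$ there is $c_\cS>0$, such that for all $\kappa\ge1$ and $0<\epsilon\le1/12$,
\[
c_\cS\,\kappa^{\gamma(\cS)}\ \le\ n(\cS,\kappa,\epsilon)\ \le\ C_1\,\frac{s+\log m}{\epsilon^2}\,(d\kappa)^{\gamma(\cS)} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\epsilon\le1/12$. The sample complexity is bounded in $\kappa$ if and only if (Z1)--(Z3) hold. If discarding the unlabeled datasets, and the variables that occur only in them, changes $R^*(\Sigma)$ for some $\Sigma\in\bigcup_\kappa\cG_\kappa$, then the sample complexity grows at least linearly in $\kappa$.
\end{corollary}
\begin{proof} All three statements are proved in Appendix~\ref{app:proofs}, using the results of Section~\ref{sec:relations}. \end{proof}

\begin{remark}
The shape of the confidence set matters. Suppose that the entrywise box of the original RIFLE contains the moments $(\Sigma_x+\omega I,\Sigma_{xy})$. Comparing its solution $\theta$ with $0$ gives $\omega\|\theta\|^2\le\E y^2$. Now take one complete dataset with $x_{1,2}=\xi\pm\kappa^{-1/2}y$, where $\xi$ and $y$ are independent standard normals. Here $R^*=0$, and risk at most $1/4$ requires $\|\theta\|^2\ge\kappa/8$. A box with a margin $\omega$ of order $n^{-1/2}$ therefore needs $n=\Omega(\kappa^2)$, although this design has exponent $0$.
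\end{remark}

\section{Linear Relations Forced by the Overlaps}\label{sec:relations}
Fix a configuration, and let $\R^F$ denote the vectors in $\R^X$ supported on $F$. A subspace $L\subseteq\R^X$ is \emph{forced} if it is the range of a sparse matrix $\Omega\succeq0$. The reason for the name is that $\E\,x^T\Omega x$ is determined by the observed marginals. If it is zero, then $r^Tx=0$ for all $r\in L$ under every compatible joint law. A sum of forced subspaces is forced.

A \emph{witness} is a forced subspace $L$ together with a vector $r\in L\cap\R^T$ such that
\begin{equation}\label{eq:witness}
r\notin\sum_{F}\,(L\cap\R^F),
\end{equation}
where $F$ ranges over the faces. For a design, a \emph{labeled witness} is defined in the same way, with $F$ ranging only over the sets $S_j\setminus\{y\}$ of the labeled datasets.

\begin{theorem}\label{thm:lower}
If a design has a labeled witness, then $n(\cS,\kappa,1/12)\ge c_\cS\kappa$. If its configuration has a witness, then $n(\cS,\kappa,1/12)\ge c_\cS\kappa^2$. Every design that violates one of (Z1)--(Z3) has a labeled witness.
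\end{theorem}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

In the hard instances, $r^Tx$ has size $\kappa^{-1/2}$ and carries the information about $y$. With a labeled witness, its covariance with $y$ is hard to estimate, and this covariance has size $\kappa^{-1/2}$. With a witness, its variance is also hard to estimate, and the variance has size $\kappa^{-1}$.

A gap could remain if a design had no witness and yet had no certificate that is cheap to estimate. The next theorem shows that this never happens. Call a matrix \emph{local} if it is a sum of PSD matrices, each supported on a face.

\begin{theorem}[Structure theorem]\label{thm:structure}
For every configuration, the following are equivalent.

\textbf{(a)} It is peelable.

\textbf{(b)} For every $r\in\R^T$ and every sparse $\Omega\succeq rr^T$, there is a local $\Phi$ with $rr^T\preceq\Phi\preceq\Omega$.

\textbf{(c)} It has no witness.

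\noindent Moreover, every application of a rule to a peelable configuration produces only peelable configurations.
\end{theorem}
\begin{proof} See Appendix~\ref{app:structure}. \end{proof}

\section{Examples}
Table~\ref{tab} applies the classification. In \eqref{eq:example}, the clique $\{y,30,80\}$ violates (Z3). The covariates can be removed in the order $1,2,\dots,100$ by (R1) and (R2). The exponent is therefore $1$, and Algorithm~\ref{alg} learns from these three datasets with the optimal dependence on $\kappa$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Design} & \textbf{Sample size}\\ \hline
One labeled dataset and any unlabeled ones & $\Theta(1)$\\ \hline
Two labeled datasets and no others & $\Theta(1)$\\ \hline
The three datasets in \eqref{eq:example} & $\Theta(\kappa)$\\ \hline
$(y,A),\ (y,B),\ (A,B)$ & $\Theta(\kappa)$\\ \hline
$(y,A,B),\ (y,B,C),\ (y,A,C)$ & $\Theta(\kappa^2)$\\ \hline
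Every pair of variables as its own dataset, $d\ge3$ & $\Theta(\kappa^2)$\\ \hline
$(y,1),\ (y,2),\ (1,3),\ (2,3),\ (1,4),\ (2,4)$ & $\Theta(\kappa)$\\ \hline
The previous design together with $(3,4)$ & $\Theta(\kappa^2)$\\ \hline
$(y,1),\ (y,2),\ (1,3,4),\ (2,3,4)$ & $\Theta(\kappa)$\\ \hline
\end{tabular}
\caption{Sample complexity for a fixed design and fixed $\epsilon\le1/12$. The letters $A,B,C$ denote disjoint nonempty blocks of covariates.}\label{tab}
\end{table}

The fourth and fifth designs both identify the full covariance matrix, yet their exponents differ. The seventh needs (R3), and shows that a hole among the covariates need not cost $\kappa^2$. The last two have the same graph and hence the same $R^*$. Thus the exponent is not determined by which pairs are observed.

\medskip\noindent\textbf{Limitations and Future Directions:} Only the dependence on $\kappa$ is shown to be sharp. The constant $c_\cS$ depends on the design, and we do not determine the optimal powers of $d$ and $\epsilon$. The test for peelability is finite, but (R3) branches, and we do not give a polynomial-time version. All datasets are assumed to come from one population. The proof of Theorem~\ref{thm:upper} uses Gaussianity only through the concentration bound \eqref{eq:event}. Ridge penalties and classification losses change the benchmark and are not covered.

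\medskip\noindent\textbf{Conclusion:} For least-squares prediction from merged Gaussian datasets, collinearity multiplies the required sample size by a factor of order $1$, $\kappa$, or $\kappa^2$. The lists of recorded variables determine which one before any data are collected. Robust optimization over second moments attains the optimal order in each case, provided that its confidence sets are relative.

\appendix
\section{A Review of Related Work}\label{app:review}
\citet{lw} analyze regression with corrected pairwise moments. \citet{rb} obtain minimax rates for a linear model with missing covariates, including blockwise patterns and unlabeled data. \citet{bdgw} estimate a Gaussian from censored pairs of coordinates, with a sample bound quadratic in the condition number. \citet{gsell} study inference when part of the covariance matrix is never observed. We are not aware of an earlier classification of designs by their dependence on conditioning.

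The existence of completions has a long history. \citet{vorobev} characterized the families of sets on which consistent marginals always extend to a joint law, and \citet{grone} proved the analogue for PSD matrices and chordal graphs. We use the dual statement of \citet{agler}: a PSD matrix that is sparse with respect to a graph without holes is a sum of PSD matrices supported on cliques. The upper bound for exponent $0$ is a short consequence of it.

The results closest to Theorem~\ref{thm:structure} are those of \citet{bjl}, who characterize the graphs for which clique and cycle conditions ensure completability, and \citet{tanigawa}, who characterizes the graphs whose completion problems have singularity degree at most one. Both concern graphs without a distinguished vertex. Our classification also depends on the target and on which cliques are observed jointly.

Several of our tools are classical. Rule (R2) is a version, with terminals, of the reduction for acyclic database schemes \citep{bfmy}. The quadratic forms in Appendix~\ref{app:structure} are stress energies in the sense of \citet{connelly}, and (F4) is the spring construction of \citet{tutte}. The last case of Lemma~\ref{lem:rule} adapts the argument of \citet{dirac} for simplicial vertices.

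\section{Proofs of the Statistical Results}\label{app:proofs}
We use the following facts about Schur complements. For $\Psi\succeq0$ and an index set $D$, let
\[
\Psi^D=\Psi_{\cdot D}\,(\Psi_{DD})^{+}\,\Psi_{D\cdot}\,.
\]
Then $0\preceq\Psi^D\preceq\Psi$, and $\Psi^D$ has the same rows as $\Psi$ on $D$. If these rows vanish at nonadjacent pairs, then $\Psi^D$ is supported on $D\cup\partial D$ and is sparse except possibly at pairs inside $\partial D$. If $A,B$ are disjoint and $\Psi_{AB}=0$, then $\Psi^{A\cup B}=\Psi^A+\Psi^B$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:dual}:}
\textbf{(a)} Every compatible law has its second-moment matrix in $\cC(\Sigma)$, so a linear predictor achieves $R^*$. The set $\cC(\Sigma)$ is compact and convex. By the minimax theorem, it contains a matrix $C^*$ with $\inf_\theta v_\theta^TC^*v_\theta=R^*$. Under $N(0,C^*)$ the best predictor is linear, so no predictor has risk below $R^*$.

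\textbf{(b)} Semidefinite duality gives
\[
W(\theta;\Sigma)=\inf\{\ip{\Omega}{\Sigma}:\ \Omega\text{ sparse},\ \Omega\succeq v_\theta v_\theta^T\},
\]
since a large multiple of the identity is strictly feasible. A feasible $\Omega$ has $\Omega_{yy}\ge1$, and $\Omega/\Omega_{yy}$ is a certificate of no larger value. Conversely, a certificate satisfies $\Omega\succeq v_\theta v_\theta^T$ with $\theta=-\Omega_{xy}$. Hence $R^*$ is the infimum over certificates, and it is at most $\Sigma_{yy}\le1$.

If a certificate has value at most $1$, the triangle inequality for the seminorm $(\E z^T\Omega z)^{1/2}$ gives $\ip{\Omega_x}{\Sigma_x}^{1/2}\le\ip{\Omega}{\Sigma}^{1/2}+\Sigma_{yy}^{1/2}\le2$. As $\Sigma_x\succ0$, these certificates form a compact set, so the infimum is attained. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
The singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}. By a union bound, with probability at least $1-\alpha$,
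\begin{equation}\label{eq:event}
(1-\delta)\Sigma_{S_j}\preceq\hat\Sigma_j\preceq(1+\delta)\Sigma_{S_j}\qquad\text{for all }j.
\end{equation}
On this event $\cC(\Sigma)\subseteq\hat\cC$. In particular, the objective of the algorithm is coercive and has a minimizer. For $C\in\hat\cC$, the difference $\Delta=C-\Sigma$ satisfies
\begin{equation}\label{eq:rel}
-3\delta\,\Sigma_{S_j}\preceq\Delta_{S_j}\preceq3\delta\,\Sigma_{S_j},
\qquad\text{and hence}\qquad
|\Delta_{ik}|\le3\delta\sqrt{\Sigma_{ii}\Sigma_{kk}}\quad(i,k\in S_j).
\end{equation}
Let $\Omega$ be any optimal certificate and $\theta=-\Omega_{xy}$. Then
\[
W(\hat\theta;\Sigma)\le\max_{C\in\hat\cC}v_\theta^TCv_\theta\le R^*(\Sigma)+\max_{C\in\hat\cC}\ip{\Omega}{\Delta}.
\]
Lemma~\ref{lem:dual} also gives
\[
\sum_{i=1}^d\theta_i^2\Sigma_{ii}\le\sum_{i=1}^d\Omega_{ii}\Sigma_{ii}\le\kappa\ip{\Omega_x}{\Sigma_x}\le4\kappa .
\]
It remains to choose $\Omega$ and bound $\ip{\Omega}{\Delta}$.

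\emph{Exponent 2.} Since $|\Omega_{ik}|\le\sqrt{\Omega_{ii}\Omega_{kk}}$, we have
\[
\ip{\Omega}{\Delta}\le3\delta\Big(\sum_{i\in V}\sqrt{\Omega_{ii}\Sigma_{ii}}\Big)^2\le3\delta(d+1)(1+4\kappa)\le30\delta d\kappa .
\]

\emph{Exponent 1.} The vector $\theta$ is supported on the terminals, and $\Omega_x\succeq\theta\theta^T$. By Theorem~\ref{thm:structure}, we can replace $\Omega_x$ with a local $\Phi$ such that $\theta\theta^T\preceq\Phi\preceq\Omega_x$. The result is still an optimal certificate. Apply the first bound in \eqref{eq:rel} to each summand of $\Phi$, and the second to the row of $y$. This gives
\[
\ip{\Omega}{\Delta}\le3\delta\Big(1+2\sum_{i=1}^d|\theta_i|\sqrt{\Sigma_{ii}}+\ip{\Phi}{\Sigma_x}\Big)\le3\delta\big(5+4\sqrt{d\kappa}\big)\le27\delta\sqrt{d\kappa}.
\]

\emph{Exponent 0.} Let $D$ be a component of $V\setminus N[y]$. Two nonadjacent vertices of $\partial D$, a shortest path between them through $D$, and $y$ would form a hole. So $\partial D$ is a clique by (Z1). Subtracting $\Omega^D$ for every such $D$ leaves an optimal certificate supported on $N[y]$.

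By (Z2), the graph on $N[y]$ has no hole, so this certificate is a sum of PSD matrices supported on cliques \citep{agler}. By (Z3), each of these cliques lies in a labeled dataset. Now \eqref{eq:rel} gives $\ip{\Omega}{\Delta}\le3\delta R^*\le3\delta$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
We treat both bounds together. Put $k=1$ for a labeled witness and $k=2$ for a witness. Let $L$ be the range of the sparse matrix $\Omega\succeq0$, and let $L_0$ be the sum in \eqref{eq:witness}. Set $\tau=1/200$. All constants below are independent of $\kappa$. Since $n\ge1$, it suffices to consider large $\kappa$.

\emph{Step 1: a nearly tight quadratic form.} Choose $\varphi$ to minimize $\varphi^T\Omega\varphi$ subject to $\varphi\perp L_0$ and $r^T\varphi=1$. This problem is feasible because $r\notin L_0$. Its minimum is positive because $r\in L$. Rescale $\Omega$ so that the minimum is $1$. Then $\Omega-rr^T$ is nonnegative on $L_0^\perp$, so $(1+\tau)\Omega-rr^T$ is positive definite on $L\cap L_0^\perp$.

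Let $\Lambda$ be the sum of the orthogonal projections onto the spaces $L\cap\R^F$ in \eqref{eq:witness}. It is sparse and PSD, with range $L_0$. For a large constant $M$, the form $(1+\tau)\Omega-rr^T+M\Lambda$ is positive definite on $L$, by compactness of the unit sphere. It annihilates $L^\perp$. Thus $\Omega'=(1+\tau)\Omega+M\Lambda$ is sparse, has range $L$, and satisfies
\[
\Omega'\succeq rr^T,\qquad\varphi^T\Omega'\varphi=1+\tau .
\]

\emph{Step 2: two distributions.} Let $\Pi$ be the orthogonal projection onto $L^\perp$. Set $\sigma^2=\tau/\operatorname{tr}\Omega'$ and $\eta^2=2/(\sigma^2\kappa)$. Take independent $\xi,\zeta\sim N(0,I_d)$ and $y,y'\sim N(0,1)$, and define
\[
x=\Pi\xi+\eta\sigma\zeta+\eta\,G\varphi .
\]
Under $P_0$, let $G=y$. Under $P_1$, let $G=-y$ if $k=1$, and $G=y+\sqrt3\,y'$ if $k=2$. For large $\kappa$, both laws satisfy $\eta^2\sigma^2I\preceq\Sigma_x\preceq2I$. Their covariance matrices $\Sigma^{(0)},\Sigma^{(1)}$ therefore lie in $\cG_\kappa$.

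\emph{Step 3: no predictor is good for both.} Write $\E_i[y\mid G]=\beta_iG$. Here $\beta_0=1$, while $\beta_1=-1$ if $k=1$ and $\beta_1=1/4$ if $k=2$. Since $r$ is supported on the terminals,
\[
\begin{pmatrix}1&-\beta_ir^T/\eta\\-\beta_ir/\eta&\beta_i^2\Omega'/\eta^2\end{pmatrix}
\]
is a certificate. Using $\Omega'\Pi=0$, its value gives
\[
R^*(\Sigma^{(i)})\le\E_i(y-\beta_iG)^2+\tau\beta_i^2\,\E_iG^2+\beta_i^2\sigma^2\operatorname{tr}\Omega'\le\E_i(y-\beta_iG)^2+2\tau .
\]
The residual $y-\beta_iG$ is independent of $(G,x)$. Hence every $h$ has excess risk
\[
\mathcal E_i(h):=\E_i(y-h(x))^2-R^*(\Sigma^{(i)})\ge\E_i(\beta_iG-h(x))^2-2\tau .
\]
The law of $x$ given $G$ is the same under $P_0$ and $P_1$. The density of $G$ under $P_1$ is at least half its density under $P_0$. Therefore
\[
\mathcal E_0(h)+\mathcal E_1(h)\ge\E_0\Big[(G-h)^2+\tfrac12(\beta_1G-h)^2\Big]-4\tau\ge\frac{(1-\beta_1)^2}{3}-4\tau\ge\frac3{16}-4\tau>\frac16 .
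\]
So no $h$ has excess risk at most $1/12$ under both laws. If a learner succeeds, the two laws of the data are at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $2/9$.

\emph{Step 4: the divergence of one row.} Let $F=S_j\setminus\{y\}$ be one of the sets in \eqref{eq:witness}. The kernel of $\Pi_F$ is $L\cap\R^F$, which is orthogonal to $\varphi$. Thus $\varphi_F$ lies in the range of $\Pi_F$. With $H=\Pi_F+\eta^2\sigma^2I$, it follows that
\[
\varphi_F^TH^{-1}\varphi_F\le\varphi_F^T(\Pi_F)^{+}\varphi_F\le K
\]
for a constant $K$.

If $k=1$, an unlabeled row has the same law under $P_0$ and $P_1$. In a labeled row, $x_F$ given $y$ has law $N(\pm\eta y\varphi_F,H)$, so the divergence is at most $2K\eta^2$.

If $k=2$, reveal $y$ in every row, which can only increase the divergence. The two conditional laws have the same mean, and covariances $H$ and $H+3\eta^2\varphi_F\varphi_F^T$. With $t=3\eta^2\varphi_F^TH^{-1}\varphi_F$, their divergence is
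\[
\tfrac12\Big[\log(1+t)-\frac{t}{1+t}\Big]\le\frac{t^2}{4}\le\frac94K^2\eta^4 .
\]
In both cases the total divergence is $O(nm\eta^{2k})=O(nm\kappa^{-k})$. Step 3 now gives $n\ge c_\cS\kappa^k$.

\emph{Step 5: labeled witnesses.} We use the forced spaces (F1) and (F2) of Appendix~\ref{app:structure}. In each case below $L_0=\{0\}$, so any nonzero $r\in L\cap\R^T$ will do.

If (Z1) fails, remove $y$ from a hole through it. Let $L$ be the space of the remaining path, and let $r$ be the difference of the unit vectors at its ends. A labeled dataset contains at most one vertex of the path, and the coordinates of each vector in $L$ sum to zero.

If (Z2) fails, let $L$ be the space of a hole of terminals. Its nonzero vectors have at least three nonzero coordinates, and a dataset contains at most two vertices of the hole.

If (Z3) fails for a clique $Q\cup\{y\}$ with $y\notin Q$, let $L$ be spanned by the indicator vector of $Q$. No labeled dataset contains $Q$. \qed

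\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}:}
The upper bound follows from Theorem~\ref{thm:upper} with $\alpha=1/3$, since the true risk is at most $W(\hat\theta;\Sigma)$. The lower bound is trivial for exponent $0$. A design of exponent $1$ has a labeled witness by Theorem~\ref{thm:lower}, and a design of exponent $2$ has a witness by Theorem~\ref{thm:structure}. Theorem~\ref{thm:lower} then gives the lower bounds.

The first claim of the corollary follows. For the second, we showed above that exponent $0$ yields an optimal certificate that is a sum of PSD matrices supported on labeled datasets. This is also a certificate for the labeled datasets alone, so discarding the others does not change $R^*$. \qed

\section{Proof of the Structure Theorem}\label{app:structure}

\subsection{From Peeling to Local Matrices}
\textbf{(a) implies (b).} We use induction on $|X|$. The empty case is trivial. Let $r\in\R^T$, let $\Omega\succeq rr^T$ be sparse, and put $\Psi=\Omega-rr^T$. The matrices $\Psi$ and $\Omega$ have the same rows at nonterminals. Consider a rule that produces only peelable configurations.

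\emph{Rule (R1).} The matrix $\Omega'=\Omega-\Psi^D$ is sparse and supported on $X\setminus D$. It satisfies $rr^T\preceq\Omega'\preceq\Omega$. Apply the induction hypothesis to $\Omega'$.

\emph{Rule (R2).} Eliminate the index $u$ from the PSD matrix on the left:
\[
\begin{pmatrix}1&r^T\\r&\Omega\end{pmatrix}=\begin{pmatrix}q_0\\q\end{pmatrix}\begin{pmatrix}q_0\\q\end{pmatrix}^{T}+\begin{pmatrix}c&r'^T\\r'&\Omega'\end{pmatrix}.
\]
Here $(q_0,q)$ is column $u$ divided by $\sqrt{\Omega_{uu}}$, or zero if $\Omega_{uu}=0$. The vector $q$ is supported on the face $N[u]$. The last matrix is PSD and vanishes in row $u$. Also, $\Omega'$ is sparse and $r'$ is supported on the new terminals.

If $c>0$, induction gives a local $\Phi'$ with $r'r'^T/c\preceq\Phi'\preceq\Omega'$. If $c=0$, then $r'=0$ and we take $\Phi'=0$. Replacing $\Omega'$ by $\Phi'$ keeps the last matrix PSD. Thus $\Phi=qq^T+\Phi'$ is local and satisfies $rr^T\preceq\Phi\preceq\Omega$.

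\emph{Rule (R3).} The matrices $\Psi^A$ and $\Psi^B$ are sparse except for their $(u,w)$ entries, which we call $f_A$ and $f_B$. Put $\Omega_0=\Omega-\Psi^A-\Psi^B\succeq rr^T$. Its rows in $A\cup B$ vanish, and its $(u,w)$ entry is $-f_A-f_B$.

If $f_Af_B>0$, let $t=f_A/(f_A+f_B)\in(0,1)$ and write
\[
\Omega=t\Big(\Omega_0+\frac{\Psi^A}{t}\Big)+(1-t)\Big(\Omega_0+\frac{\Psi^B}{1-t}\Big).
\]
Both matrices in parentheses are sparse and dominate $rr^T$. They are supported on $X\setminus B$ and $X\setminus A$, respectively. Apply induction to each and take the same convex combination.

If $f_Af_B\le0$, assume by symmetry that $|f_A|\ge|f_B|$. Choose $t\in[0,1]$ with $tf_A=f_A+f_B$. Then $\Omega_0+t\Psi^A$ is sparse, is supported on $X\setminus B$, and lies between $rr^T$ and $\Omega$. Apply induction to it.

\medskip\noindent\textbf{(b) implies (c).} Let $L$ be the range of a sparse $\Omega\succeq0$, and let $r\in L\cap\R^T$. After rescaling, $\Omega\succeq rr^T$. Take $\Phi=\sum_F\Phi_F$ from (b). Since $0\preceq\Phi_F\preceq\Omega$, the range of $\Phi_F$ lies in $L\cap\R^F$. Since $\Phi\succeq rr^T$, the vector $r$ lies in the sum of these ranges.

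\subsection{Constructing Witnesses}
\begin{lemma}\label{lem:inherit}
If a configuration has no witness, the same holds after deleting vertices or absorbing a terminal.
\end{lemma}
\begin{proof}
A witness after a deletion, padded with zeros, is a witness before it.

Let $(L,r)$ be a witness after absorbing $u$. Let $r_1$ be the restriction of $r$ to the neighbors of $u$, and put $\mu=e_u-r_1$. This vector is supported on the face $N[u]$, so $L'=L+\operatorname{span}(\mu)$ is forced. The vector $r+\mu\in L'$ is supported on the original terminals. The linear map $v\mapsto v-v_u\mu$ sends $L'$ to $L$ and $r+\mu$ to $r$. It sends vectors supported on a face to vectors supported on a face, because every face containing $u$ lies in $N[u]$. Hence $(L',r+\mu)$ is a witness.
\end{proof}

We need four kinds of forced spaces. A \emph{dependency} among vectors $b_i$ is a coefficient vector $c$ with $\sum_ic_ib_i=0$.

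\medskip\noindent\textbf{(F1) Cliques and paths.} If $c$ is supported on a clique, then $\operatorname{span}(c)$ is the range of the sparse matrix $cc^T$. So the \emph{space of a path}, spanned by $e_i-e_j$ over its edges, is forced.

\medskip\noindent\textbf{(F2) Cycles.} Give the consecutive vertices $1,\dots,k$ of a cycle, not necessarily induced, numbers $t_1<\dots<t_k$. By Cauchy--Schwarz, the sparse form
\begin{equation}\label{eq:cycle}
\sum_{i<k}\frac{(z_{i+1}-z_i)^2}{t_{i+1}-t_i}-\frac{(z_k-z_1)^2}{t_k-t_1}
\end{equation}
is PSD, and it vanishes exactly when $z_i$ is an affine function of $t_i$. So the \emph{space of the cycle}, consisting of all dependencies among the vectors $(1,t_i)$, is forced.

\medskip\noindent\textbf{(F3) Wheels.} If a further vertex $h$ is adjacent to the whole cycle, replace $z_i$ by $z_i-t_i^2z_h$ in \eqref{eq:cycle}. This shows that the dependencies among the vectors $b_i=(1,t_i,t_i^2)$ and $b_h=(0,0,1)$ form a forced space.

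\medskip\noindent\textbf{(F4) Connected sets.} Let $D$ be connected, with $\partial D$ a nonempty clique. Let $\Lambda$ be the Laplacian of the edges that meet $D$. Then $\Lambda^D$ is sparse, so its range $L(D)$ is forced. The block $\Lambda_{DD}$ is invertible, and its inverse has positive entries. Thus restriction to $D$ is a bijection from $L(D)$ to $\R^D$. For $v\in D$, the vector of $L(D)$ that restricts to $e_v$ is $e_v-\pi$, where $\pi$ is supported on $\partial D$ and is positive at every vertex of $\partial D$.

\begin{lemma}\label{lem:gate}
Assume there is no witness. Let $u$ be a terminal, and let $C$ be a component of $X\setminus N[u]$ that contains a terminal. Let $a,b\in\partial C$ be such that $\{u,a,b\}$ is not a face. Let $\Gamma$ be the graph induced on $(X\setminus N[u])\cup\{a,b\}$. Then there is $w\in C$ such that $a$ and $b$ lie in distinct terminal-free components of $\Gamma-w$. In particular, $a$ and $b$ are nonadjacent, and neither is a terminal.
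\end{lemma}
We call such a vertex $w$ a \emph{gate} for $a,b$.
\begin{proof}
Choose a path $P$ from $a$ to $b$ with nonempty interior in $C$. Together with $u$, it forms a cycle $Z$. Choose a path $J$ in $C$ from a terminal $v$ to a vertex $w$ of $P$, meeting $P$ only in $w$. Paths may consist of one vertex. Let $P_a$ and $P_b$ be the two pieces of $P-w$.

Suppose that $w$ is not a gate. After exchanging $a$ and $b$ if needed, $\Gamma-w$ contains a path from $P_a$ to $P_b\cup(J-w)\cup T$. Let $R$ be a shortest such path, from $p\in P_a$ to $p'$. Its interior avoids $P\cup J$. We will assign numbers $t_i$, build a forced space $L$ of dependencies among the vectors $(1,t_i)$, and find $r\in L\cap\R^T$ with $r_u\ne0$.

\emph{Case 1: $p'\notin P_b\cup J$.} Then $p'$ is a terminal. Number $Z$ increasingly. Give all vertices of $R$ the number $t_p$, and all vertices of $J$ the number $t_w$. Let $L$ be the sum of the spaces of $Z$, $R$ and $J$. The vectors at $u,p,w$ have a dependency with three nonzero coefficients. Moving two of the coefficients along $R$ and $J$ gives $r\in L$ supported on $\{u,p',v\}$.

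\emph{Case 2: $p'\in P_b\cup(J-w)$.} We choose three internally disjoint paths $M,M_1,M_2$ from $p$ to a vertex $q$, and an interior vertex $w'$ of $M_2$.
\begin{itemize}
\item If $p'\in P_b$, take $q=p'$, $M=R$ and $w'=w$. Let $M_1$ and $M_2$ be the arcs of $Z$ through $u$ and $w$, respectively.
\item If $p'\in J-w$, take $q=w$ and $w'=p'$. Let $M_1$ be the arc of $Z$ through $u$, and $M$ the other arc. Let $M_2$ follow $R$ and then $J$ from $p'$ to $w$.
\end{itemize}
In both situations, $u$ is interior to $M_1$. The part $J'$ of $J$ from $w'$ to $v$ meets the three paths only in $w'$.

Choose numbers that increase along $M$ from $p$ to $q$, and keep increasing along the interiors of $M_1$ and $M_2$ from $q$ back toward $p$. Do this so that $t_u=t_{w'}$, and give this number to all of $J'$. Let $L$ be the sum of the spaces of the cycles $M\cup M_1$ and $M\cup M_2$ and of the path $J'$. It contains $e_u-\lambda$ and $e_{w'}-\lambda$ for one vector $\lambda$ supported on $\{p,q\}$. Hence it contains $r=e_u-e_v$.

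In both cases $L$ is supported on $\Gamma\cup\{u\}$, where the only neighbors of $u$ are $a$ and $b$. A vector of $L$ supported on a face containing $u$ is therefore supported on $\{u,a\}$ or on $\{u,b\}$. It must be zero, because $t_a\ne t_u$ and $t_b\ne t_u$. So every vector in the sum in \eqref{eq:witness} vanishes at $u$, and $(L,r)$ is a witness. This is a contradiction.
\end{proof}

\subsection{Finding a Rule}
\begin{lemma}\label{lem:hole}
Assume there is no witness. Let $u,w$ be nonadjacent terminals on a hole, and let $A,B$ be the two paths left when they are removed from it. Then there is a clique $Q$ of common neighbors of $u$ and $w$ such that $A$ and $B$ lie in distinct terminal-free components of $X\setminus(Q\cup\{u,w\})$.
\end{lemma}
\begin{proof}
Call a vertex \emph{common} if it is adjacent to both $u$ and $w$. We apply Lemma~\ref{lem:gate} at $u$, with $C$ the component containing $w$, or with the roles of $u$ and $w$ exchanged. Let $a\in A$ and $b\in B$ be the neighbors of $u$ on the hole.

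\emph{Step 1: every path from $A$ to $B$ in $X\setminus\{u,w\}$ has a common vertex outside $A\cup B$.} Otherwise, let $P$ be the interior of a shortest counterexample. It is nonempty, and only its last vertex has a neighbor in $B$.

Suppose $P$ has no neighbor of $u$. Since $w$ is a terminal, a gate for $a,b$ lies both on the path from $a$ to $w$ along $A$ and on the path from $b$ to $w$ along $B$. So it equals $w$. But $A\cup P\cup B$ joins $a$ to $b$ in $\Gamma-w$, a contradiction. Thus $P$ has a neighbor of $u$ and, by symmetry, a neighbor of $w$.

Let $q$ be the last vertex of $P$ adjacent to $u$ or $w$. By symmetry, assume it is adjacent to $w$, and hence not to $u$. Let $p$ be the last neighbor of $u$ on $P$. It precedes $q$, so it is not adjacent to $b$. A gate for $p,b$ lies on the path $p,\dots,q,w$ and on the path from $b$ to $w$ along $B$. So it equals $w$. But the rest of $P$, together with $B$, joins $p$ to $b$ in $\Gamma-w$. This is again a contradiction.

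\emph{Step 2: a separating clique.} By Step 1, there is an inclusion-minimal set $Q$ of common vertices, disjoint from $A\cup B$, that separates $A$ from $B$ in $X\setminus\{u,w\}$. Let $A^*\supseteq A$ and $B^*\supseteq B$ be the resulting components. Each vertex of $Q$ has a neighbor in both.

Suppose that $q,q'\in Q$ are nonadjacent. Take a shortest path between them with interior in $A^*$. If some vertex on it were not common, the nearest common vertices on its two sides would be nonadjacent. With $u$ and $w$ they would form a hole, and Step 1 applied to that hole would fail. So all vertices of the path are common. The same holds for a shortest path through $B^*$.

The two paths form a hole of common vertices. Let $L$ be the sum of its two wheel spaces (F3), with hubs $u$ and $w$. The vectors $(1,t_i,t_i^2)$ span $\R^3$, so $e_u-e_w\in L$. A face containing $u$ misses $w$ and contains at most two vertices of this hole. The vector $(0,0,1)$ is not in the span of two of the vectors $(1,t_i,t_i^2)$. Hence every vector of $L$ supported on a face vanishes at $u$, and we have a witness. This contradiction shows that $Q$ is a clique.

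\emph{Step 3: no terminals.} Suppose that $A^*$ contains a terminal. Grow a connected set $A'\subseteq A^*$ from it, one vertex at a time. Stop as soon as $A'$ contains a neighbor of $u$ and a neighbor of $w$. The last vertex $a'$ added is the only neighbor in $A'$ of one of them, say of $u$.

The vertices $a'$ and $b$ are nonadjacent, and both belong to $\partial C$. A gate for them lies in $B\cup\{w\}$, because it separates $b$ from the terminal $w$ or equals $w$. The component of $a'$ then contains $A'$, and so contains a terminal. This is a contradiction. The same argument applies to $B^*$.
\end{proof}

\begin{lemma}\label{lem:rule}
Every nonempty configuration without a witness admits one of (R1)--(R3).
\end{lemma}
\begin{proof}
\textbf{Case 1: for some terminal $u$, some component $C$ of $X\setminus N[u]$ contains a terminal, and $\partial C$ is not a clique.} We show that (R3) applies.

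For $w\in C$, let $C(w)$ be the union of the components of $C-w$ that contain a terminal. Among all nonadjacent pairs $a,b\in\partial C$ and all their gates $w$, choose one with $|C(w)|$ smallest. Put $C_0=C(w)$, and let $Q_0$ be the set of vertices of $\partial C$ with a neighbor in $C_0$. Then $a,b\notin Q_0$ and $\partial C_0\subseteq Q_0\cup\{w\}$.

Take shortest paths from $a$ and from $b$ to $w$ through $C$. Apart from $w$, they lie in distinct terminal-free components of $\Gamma-w$. So they form a hole $Z$ with $u$, and no vertex of $Z-w$ belongs to $C_0$ or has a neighbor in $C_0$. We establish three facts about $Q_0$.

\emph{(i) Each $p\in Q_0$ is adjacent to each $t\in\partial C\setminus Q_0$.} Otherwise, let $w'$ be a gate for $p,t$. Since $p$ reaches a terminal through $C_0$, we have $w'\in C_0$. The set $C\setminus C_0$ is connected, avoids $w'$, and contains a neighbor of $t$. It therefore lies in the terminal-free component of $t$. Hence $C(w')\subseteq C_0\setminus\{w'\}$, which contradicts minimality.

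\emph{(ii) Each $p\in Q_0$ is adjacent to $w$.} Write the arc of $Z$ through $a$ as $a_0=u,\ a_1=a,\ \dots,\ a_{k+1}=w$. Let $C_p$ be a component of $C_0$ adjacent to $p$. It is also adjacent to $w$, and it contains a terminal. By (i), $p$ and $a$ are adjacent, so Lemma~\ref{lem:gate} shows that $\{u,a,p\}$ is a face.

Delete all vertices outside $\{p,a_0,\dots,a_{k+1}\}\cup C_p$, and absorb $u$. Now $a_1$ and $p$ are adjacent terminals. By Lemma~\ref{lem:inherit}, neither these operations nor the following ones create a witness.

Suppose that $1\le i\le k$, that $a_0,\dots,a_{i-1}$ have been absorbed, and that $a_i,p$ are adjacent terminals. The neighbors of $a_i$ are exactly $p$ and $a_{i+1}$. Both are adjacent to the connected set $C_p\cup\{a_{i+2},\dots,a_{k+1}\}$, which is the complement of $N[a_i]$. Since $p$ is a terminal, Lemma~\ref{lem:gate} shows that $\{a_i,p,a_{i+1}\}$ is a face. We can therefore absorb $a_i$ and continue. The step $i=k$ shows that $p$ is adjacent to $w$.

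\emph{(iii) $Q_0$ is a clique.} By (ii), a gate for two nonadjacent vertices of $Q_0$ would have to be $w$. But each of them reaches a terminal through $C_0$, which avoids $w$.

Now consider the configuration on $X_1=X\setminus(C_0\cup Q_0)$, with $w$ added to the terminals. We claim that it has no witness. If $C_0$ is empty, then $w$ is the terminal that $C$ contains, and nothing has changed. Otherwise, keep a shortest path in $C_0\cup\{w\}$ from a terminal of $C_0$ to $w$, and delete the rest of $C_0\cup Q_0$. Then absorb the vertices of this path other than $w$, in order. Each has a single neighbor when it is absorbed. Lemma~\ref{lem:inherit} proves the claim.

Apply Lemma~\ref{lem:hole} to the hole $Z$ in $X_1$. It gives a clique $Q_1$ of common neighbors of $u,w$ and two terminal-free components $A^*,B^*$. Since $Q_1\subseteq\partial C\setminus Q_0$, facts (i)--(iii) show that $Q=Q_0\cup Q_1$ is a clique of common neighbors of $u$ and $w$. The sets $A^*,B^*$ have no neighbors in $C_0$. They are therefore components of $X\setminus(Q\cup\{u,w\})$, and (R3) applies.

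\medskip\textbf{Case 2: for every terminal $u$, every component of $X\setminus N[u]$ that contains a terminal has a clique as its boundary.} Assume that (R1) does not apply. Then every nonempty connected set whose boundary is a clique contains a terminal. We show that (R2) applies.

Call a nonempty connected set $R$ \emph{proper} if $\partial R$ is a clique and each vertex of $\partial R$ has a neighbor outside $R\cup\partial R$. The components of $X$ are proper. Take a smallest proper set $R$, and put $K=R\cup\partial R$. The set $R$ contains a terminal, and so does every component of $X\setminus K$.

First, each terminal $u\in R$ is adjacent to all of $\partial R$. Suppose that it is not adjacent to $t\in\partial R$. Let $C$ be the component of $t$ in $X\setminus N[u]$. It contains a component of $X\setminus K$, and hence a terminal. So $\partial C$ is a clique. Since $\partial R$ is a clique containing $t$, we have $\partial R\subseteq C\cup\partial C$. The component $R'$ of $u$ in $X\setminus(C\cup\partial C)$ is therefore contained in $R$. It is proper, because $\partial R'\subseteq\partial C$. It differs from $R$, because $t\notin\partial R'$. This contradicts minimality.

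Second, any two terminals $u,v\in R$ are adjacent. Otherwise, the component of $v$ in $X\setminus N[u]$ lies in $R\setminus\{u\}$. Its boundary is a clique of neighbors of $u$, so it is proper. This again contradicts minimality.

Thus $\partial R\cup(R\cap T)$ is a clique. Any component of $R\setminus T$ could be deleted by (R1), so $R\subseteq T$. Fix $u\in R$. Then $K=N[u]$ is a clique, and it remains to show that it is a face.

Suppose it is not. Let $D_1,\dots,D_l$ be the components of $X\setminus K$ with nonempty boundary. Their boundaries cover $\partial R$. Choose terminals $v_j\in D_j$, and let $e_{v_j}-\pi_j\in L(D_j)$ be the vectors from (F4). Put
\[
c=\sum_{i\in R}e_i+\sum_j\pi_j,\qquad L=\operatorname{span}(c)+\sum_jL(D_j),\qquad r=\sum_{i\in R}e_i+\sum_je_{v_j}.
\]
The support of $c$ is exactly $K$. So $L$ is forced, $r\in L\cap\R^T$, and $r_u=1$.

A vector of $L$ supported on a face containing $u$ vanishes on every $D_j$. By (F4), it is a multiple of $c$. Since $K$ is not a face, it is zero. Hence $(L,r)$ is a witness, a contradiction.
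\end{proof}

\noindent\textbf{(c) implies (a).} By Lemma~\ref{lem:rule}, a nonempty configuration without a witness admits a rule. By Lemma~\ref{lem:inherit}, every application of a rule produces smaller configurations without witnesses. Induction on $|X|$ shows that they are peelable. This proves (a) and the last assertion of Theorem~\ref{thm:structure}. \qed

\end{document}
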